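# Margin Distribution Bounds from a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor and Cristianini [15] bounded the generalization error of a real-valued classifier by its slack variables and the fat-shattering dimension of its class. Their proof uses an auxiliary function space, covering numbers and a double sample. Recent proofs of related bounds avoid the covering numbers, but still draw a second sample and symmetrize. We give a self-contained proof that uses none of these devices. It counts in two ways the subsets of the training sample that can be entirely misclassified by a function which fits the rest. The resulting bound implies the original theorem with its stated constants, has one logarithmic factor fewer, and needs neither sturdiness nor a bounded range. Bounds for the $l_1$ norm of the slack variables and for regression follow directly.

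## 1 Introduction

A classifier with a large margin on every training example generalizes well if its class has small fat-shattering dimension [14]. Soft margin algorithms [8] allow some examples to fall short of the margin and penalize a norm of the shortfalls. Building on a construction of Freund and Schapire [9], Shawe-Taylor and Cristianini [15] showed that this norm controls the error for general function classes. Their main result, Theorem 4.12 of [15], depends on the covering number theorem of Alon *et al.* [2].

Høgsgaard [11] recently obtained a hard margin bound for voting classifiers without covering numbers. He draws a short ghost sample and asks that all of it be misclassified. Every point then has either a large margin or a non-positive one, so Sauer's lemma [13] applies. Hanneke and Kontorovich [10] use a ghost sample of the same kind for support vector machines.

In this paper we prove the theorem of [15] with no ghost sample at all. We keep Høgsgaard's idea of counting entirely misclassified sets, but look for them inside the training sample. Suppose that, with probability $p$, some function fits the $m$ training examples and yet has error at least $\epsilon$. Then any given $t$ of the examples form such a set with probability at least $p\epsilon^t$. By the binomial theorem the expected number of these sets is at least $p(1+\epsilon)^m$. There are only polynomially many of them, so $p$ is exponentially small.

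Throughout, $P$ is a distribution on $X\times\{-1,1\}$, the examples $z_i=(x_i,y_i)$, $i\in[m]=\{1,\dots,m\}$, are drawn independently from $P$, and $S=\{z_1,\dots,z_m\}$. We fix a class $\mathcal F$ of real-valued functions on $X$, a threshold $\theta$, and $\delta\in(0,1)$. A function $f$ predicts $1$ when $f(x)\ge\theta$ and $-1$ otherwise, and $\mathrm{er}(f)$ is the probability that it predicts wrongly. Its margin on $z=(x,y)$ is $\rho_f(z)=y(f(x)-\theta)$. As usual, the sets and events that occur are assumed measurable.

**Definition 1.1** *Points $x_1,\dots,x_d$ are* $\gamma$-shattered *by $\mathcal F$ if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{-1,1\}^d$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i$. For $\gamma>0$, the supremum of such $d$ is the* fat-shattering dimension $\mathrm{fat}_{\mathcal F}(\gamma)$.

The dimension is non-increasing in $\gamma$. Shattered points are automatically distinct: if $i\neq j$, $x_i=x_j$ and $r_i\ge r_j$, then the signs $\sigma_i=1$, $\sigma_j=-1$ cannot be realized.

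## 2 Slack Variable Bounds

We first state the result to be proved and describe the existing routes to it.

**Definition 2.1** *The* slack *of $f$ on $z$ at margin $\gamma$ is $d(z,f,\gamma)=\max\{0,\gamma-\rho_f(z)\}$. Its $l_2$ and $l_1$ norms on the training set are*

$$D(S,f,\gamma)=\Big(\sum_{z\in S}d(z,f,\gamma)^2\Big)^{1/2},\qquad D'(S,f,\gamma)=\sum_{z\in S}d(z,f,\gamma).$$

A repeated example is counted once here. Counting repetitions would only enlarge the bounds, so our proof covers that reading too. A class is called *sturdy* if its restriction to every finite set of points is compact.

**Theorem 2.2** [15, Theorem 4.12] *Suppose $\mathcal F$ is sturdy with values in $[a,b]$, and fix $\eta>0$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $0<\gamma<b-a$, the error $\mathrm{er}(f)$ is at most*

$$\epsilon(m,k,\delta)=\frac2m\left(k\log_2\!\big(65m(1+\tilde D)^2\big)\log_2\!\big(9em(1+\tilde D)\big)+\log_2\frac{64m^{1.5}(b-a)}{\delta\eta}\right),$$

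*where*

$$k=\big\lceil\mathrm{fat}_{\mathcal F}(\gamma/16)+64\tilde D^2\big\rceil,\qquad \tilde D=2\big(D(S,f,\gamma)+\eta\big)/\gamma,$$

*provided that $m\ge2/\epsilon$ and each training example misclassified by $f$ has probability zero.*

The proof in [15] absorbs the slack into an auxiliary linear class and bounds the covering numbers of a sum of two classes. It then applies a double sample theorem, the covering theorem of [2], a dimension bound in Hilbert space, and a union bound over a grid of values of $D$.

The auxiliary class can be avoided by a standard observation: the slack bounds the number of examples with small margin. One can then use margin bounds of the type proved by Bartlett [4]. This route retains the double sample and a covering theorem, for which [1] gives a recent proof through partial concept classes.

The shortest related argument we know is that of [11]. It is stated for voting classifiers, one fixed margin and no slack, but could be extended by a count such as Lemma 3.4 below. It draws $t=\lfloor\epsilon m/2\rfloor$ further examples, transfers the bad event to the pooled sample, averages over the positions of the new examples by exchangeability, and compares Sauer's bound with an estimate of $\binom{m+t}{t}$. Lemma 3.2 below removes the further examples, the choice of $t$, the exchangeability step and the binomial estimate. That lemma is our main contribution.

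A single logarithmic factor already appears in the bound of [11]. It also appears in the $\epsilon$-net theorem for partial concept classes of Bourneuf, Charbit and Thomassé [6], discussed in [3].

## 3 General Function Classes

From now on $\mathcal F$ is arbitrary. For a finite set $A$ of examples, put

$$N(A,f,\gamma)=|\{z\in A:\rho_f(z)<\gamma\}|,\qquad M(A,f)=\{z\notin A:\rho_f(z)\le0\}.$$

Thus $N$ counts the margin violations in $A$, while $M$ contains every mistake of $f$ outside $A$. For $T\subseteq[m]$ write $S_{-T}=\{z_i:i\notin T\}$.

**Definition 3.1** *Let $k\ge0$ be an integer. A function $f\in\mathcal F$* $k$-fits *$A$ if, for some $\gamma>0$,*

$$\mathrm{fat}_{\mathcal F}(\gamma/2)+N(A,f,\gamma)\le k.$$

*A set $T\subseteq[m]$ is* $k$-exposed *if some $f$ that $k$-fits $S_{-T}$ has $z_i\in M(S_{-T},f)$ for every $i\in T$.*

We bound the number of exposed sets first from below and then from above.

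**Lemma 3.2** *Fix $k$ and $\epsilon>0$. Call $A$* bad *if some $f$ that $k$-fits $A$ has $P(M(A,f))\ge\epsilon$. If $S$ is bad with probability $p$, then the expected number of $k$-exposed sets is at least $p(1+\epsilon)^m$.*

**Proof:** Removing examples from $A$ cannot increase $N$ or shrink $M$, so subsets of bad sets are bad. Hence, for fixed $T$, the set $S_{-T}$ is bad with probability at least $p$. Condition on values of $(z_i)_{i\notin T}$ for which it is bad, and take an $f$ witnessing this. By independence, the other $|T|$ examples all fall in $M(S_{-T},f)$ with probability at least $\epsilon^{|T|}$. So $T$ is $k$-exposed with probability at least $p\epsilon^{|T|}$. Finally, $\sum_{T\subseteq[m]}\epsilon^{|T|}=(1+\epsilon)^m$. ∎

Counting configurations in two ways under random sampling is in the spirit of Clarkson and Shor [7]. For the upper bound we use Pajor's form of Sauer's lemma. A family $\mathcal T$ of sets *shatters* $I$ if every subset of $I$ equals $T\cap I$ for some $T\in\mathcal T$.

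**Lemma 3.3** [12] *A family $\mathcal T$ of subsets of $[m]$ shatters at least $|\mathcal T|$ sets.*

**Proof:** The usual short induction is included in Appendix A. ∎

The next lemma adapts the count in [11] to allow margin violations and a variable margin.

**Lemma 3.4** *For every sample, at most $(2m+1)^k$ sets are $k$-exposed.*

**Proof:** For each $k$-exposed $T$ choose witnesses $f_T$ and $\gamma_T$, and let

$$E_T=\{z\in S_{-T}:\rho_{f_T}(z)<\gamma_T\}.$$

Group the exposed sets into families $\mathcal T_E=\{T:E_T=E\}$, where $E\subseteq S$. Fix a non-empty family and let $\gamma$ be the least $\gamma_T$ in it, so that $\mathrm{fat}_{\mathcal F}(\gamma/2)+|E|\le k$.

Suppose $\mathcal T_E$ shatters $I$. Some $T\in\mathcal T_E$ contains $I$, so the examples $z_i$, $i\in I$, lie outside $S_{-T}$ and hence outside $E$. Therefore, for all $T\in\mathcal T_E$ and $i\in I$,

$$\rho_{f_T}(z_i)\le0\ \text{ if } i\in T,\qquad \rho_{f_T}(z_i)\ge\gamma\ \text{ if } i\notin T.$$

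Since $T\cap I$ ranges over all subsets of $I$, the points $x_i$, $i\in I$, are $\gamma/2$-shattered with levels $r_i=\theta+y_i\gamma/2$. Thus $|I|+|E|\le k$.

Apply Lemma 3.3 to each family. The number of exposed sets is then at most the number of pairs $I\subseteq[m]$, $E\subseteq S$ with $|I|+|E|\le k$. Such a pair can be specified by a list of $k$ entries, each an index, a member of $S$ or a blank. ∎

### 3.1 Bounds from the margin distribution

Comparing the two counts gives a bound for all margins at once.

**Theorem 3.5** *With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $\gamma>0$,*

$$P(M(S,f))\le\frac1m\left(\big(\mathrm{fat}_{\mathcal F}(\gamma/2)+N(S,f,\gamma)\big)\log_2(6m)+\log_2\frac2\delta\right).$$

**Proof:** For $k\ge0$ put $\epsilon_k=\frac1m\big(k\log_2(6m)+\log_2(2/\delta)\big)$, and let $p_k$ be the probability that $S$ is bad for $k$ and $\epsilon_k$. If $\epsilon_k>1$ then $p_k=0$. Otherwise $1+\epsilon_k\ge2^{\epsilon_k}$, and Lemmas 3.2 and 3.4 give

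$$p_k\le\frac{(2m+1)^k}{(1+\epsilon_k)^m}\le(3m)^k\,2^{-m\epsilon_k}=\delta\,2^{-k-1}.$$

If the asserted inequality fails for some $f$ and $\gamma$, then $k=\mathrm{fat}_{\mathcal F}(\gamma/2)+N(S,f,\gamma)$ is finite and $S$ is bad for $k$ and $\epsilon_k$. This has probability at most $\sum_{k\ge0}p_k\le\delta$. ∎

The theorem of Shawe-Taylor and Cristianini now follows by substitution.

**Proof of Theorem 2.2:** An example with margin below $\gamma/2$ has slack $d(z,f,\gamma)>\gamma/2$. Hence

$$N(S,f,\gamma/2)\le4D(S,f,\gamma)^2/\gamma^2\le\tilde D^2, \tag{1}$$

and so $\mathrm{fat}_{\mathcal F}(\gamma/4)+N(S,f,\gamma/2)\le k$. The misclassified training examples have probability zero, so $\mathrm{er}(f)\le P(M(S,f))$. Theorem 3.5 at margin $\gamma/2$ now gives

$$\mathrm{er}(f)\le\frac1m\left(k\log_2(6m)+\log_2\frac2\delta\right)\le\frac1m\left(k\log_2\!\big(6m(1+\tilde D)\big)+\log_2\frac{2(b-a)}{\delta\eta}\right).$$

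The second inequality holds because $k\ge1$ and $\tilde D\ge2\eta/\gamma>\eta/(b-a)$. Term by term, the last expression is at most $\epsilon(m,k,\delta)/2$. ∎

Sturdiness and the condition $m\ge2/\epsilon$ were not used. The range $[a,b]$ and the parameter $\eta$ served only to match the form of the original bound.

The proviso on misclassified examples can also be dropped if repetitions are counted in $N$ and $D$. To see this, attach to each input an independent uniform tag from $[0,1]$, which the functions ignore. The errors and the dimension are unchanged, every tagged example has probability zero, and the tagged training examples are almost surely distinct.

The same substitution handles the $l_1$ norm.

**Corollary 3.6** [15, Corollary 4.13] *Theorem 2.2 also holds with $\tilde D=2\big(\sqrt{D'(S,f,\gamma)(b-a)}+\eta\big)/\gamma$.*

**Proof:** Replace (1) by $N(S,f,\gamma/2)\le2D'(S,f,\gamma)/\gamma\le\tilde D^2$, where the second inequality uses $\gamma<b-a$. The rest is unchanged. ∎

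Lemma 3.2 uses only one property of fitting, namely that it passes to subsets. It therefore applies equally to a binary class with growth function $\Pi$, with fitting taken to mean making no mistakes. Each exposed set is then the set of training mistakes of some hypothesis, so there are at most $\Pi(m)$ of them. The probability that some consistent hypothesis has error at least $\epsilon$ is thus at most $\Pi(m)2^{-\epsilon m}$. The classical double sample argument [5] gives $2\Pi(2m)2^{-\epsilon m/2}$.

## 4 Regression

Now let $P$ be a distribution on $X\times\mathbb R$, and let $\theta$ be a fixed target accuracy. Following [15], define $D(S,f,\gamma)$ from the slack

$$d((x,y),f,\gamma)=\max\{0,|f(x)-y|-(\theta-\gamma)\}.$$

We treat overestimates and underestimates as two classification problems.

**Theorem 4.1** *With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $\gamma>0$,*

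$$P\{(x,y)\notin S:|f(x)-y|\ge\theta\}\le\frac2m\left(\Big(\mathrm{fat}_{\mathcal F}(\gamma/4)+\frac{4D(S,f,\gamma)^2}{\gamma^2}\Big)\log_2(6m)+\log_2\frac4\delta\right).$$

**Proof:** Regard each pair $(x,y)$ as an input with label $1$, and classify at threshold $0$. For $s\in\{-1,1\}$ consider the class of functions $(x,y)\mapsto\theta-s(f(x)-y)$, $f\in\mathcal F$. Its fat-shattering dimension is that of $\mathcal F$, since the dimension is unaffected by adjoining an ignored coordinate, changing sign or adding a fixed function.

In either class, an example with margin below $\gamma/2$ has $d((x,y),f,\gamma)>\gamma/2$. So $S$ contains at most $4D(S,f,\gamma)^2/\gamma^2$ such examples. If $|f(x)-y|\ge\theta$, the margin is non-positive for at least one value of $s$. Apply Theorem 3.5 to both classes with $\delta/2$ and $\gamma/2$, and add the bounds. ∎

For $\gamma=\theta$, the quantity $D^2$ is the sum of squared training residuals. Theorem 4.1 therefore includes a bound for least squares regression, as does Theorem 5.2 of [15].

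## Appendix A

**Proof of Lemma 3.3:** We use induction on $|\mathcal T|$. The claim is trivial for the empty family, and a family with one member shatters $\emptyset$. Otherwise choose an index $i$ lying in some members but not all, and split $\mathcal T$ into the members that contain $i$ and those that do not. Neither part shatters a set containing $i$. A set shattered by either part is shattered by $\mathcal T$, and if $I$ is shattered by both, then $\mathcal T$ also shatters $I\cup\{i\}$. So the number of sets shattered by $\mathcal T$ is at least the sum of the numbers for the two parts, which by induction is at least $|\mathcal T|$. ∎
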